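# Parameter-Private Data Sharing in Unknown Small-Gain Environments: A Common-Noise Particle Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data provider with a secret parameter releases distorted states to an environment that reacts to them. The provider minimizes a weighted sum of mutual-information leakage and squared-error distortion. The optimal policy solves a belief Markov decision process that depends on the environment. We show that an explicit filter, which knows neither the environment nor the horizon, is within a constant factor of this optimum under a robust small-gain condition with gain $\kappa<1$. The factor is $2/(1-\kappa)$ for nonlinear plants that are noise-free or whose disturbances the adversary sees. For hidden disturbances, we obtain an explicit factor for incrementally stable Lipschitz plants driven by Gaussian noise, provided that reusing the noise couples different models near-optimally. This factor depends only on $\kappa$, the regularity constants, and the ratio of noise level to privacy weight. Conversely, no environment-independent design can guarantee a factor below $1/(1-\kappa^2)$, and none can guarantee a finite factor without the coupling condition.

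## 1 Introduction

Vehicles, buildings and mobility platforms stream operational data to parties whose decisions then act back on them. Such a stream allows system identification, so it can expose control gains or behavioral parameters. The provider must decide how to distort the stream, usually without knowing how the recipients will respond or how long the exchange will last.

Parameter privacy has been studied for memoryless sources [1] and for linear Gaussian plants [2]. Model randomization [3] draws one pseudo-parameter, from a distribution optimized for a given horizon, and transforms the data to follow the corresponding model. Other work treats privacy-aware release by dynamic programming or reinforcement learning [4,5]. Yu, Zhou and Yang [6,7] introduced the feedback loop through the recipient. They reduce the resulting problem to a belief Markov decision process (MDP), study the consistency of its particle approximation, and train a Gaussian policy in simulation. In a related setting, posterior tracking has been used to bound leakage under adaptive queries [8].

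Two questions remain. First, the belief MDP is intractable in continuous spaces, and the trained policy has no guarantee relative to its optimum. Second, Assumption 1 of [7] allows the environment to be unknown to the provider, while both the Bellman equation and the training procedure need access to it. Learning the environment on line is risky, because leaked information cannot be withdrawn. To our knowledge, no earlier work gives a single policy that is provably near-optimal across unknown closed-loop environments.

*Statement of Contribution.* This paper gives such a policy for squared-error distortion. It runs one particle per parameter value, drives all particles with the provider's own disturbance, and releases their weighted mean. The contributions are threefold.

1. Under a robust small-gain condition, the policy is within a factor $2/(1-\kappa)$ of optimal when disturbances are absent or visible to the adversary (Theorem 2).
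2. For stable, regular plants satisfying a coupling condition, hiding the disturbances improves the optimum by at most an explicit factor. The policy is therefore near-optimal for the leakage measure of [7] (Theorem 4). The factor is independent of the horizon, dimension and prior, but grows when the privacy weight is small relative to the noise. Independent providers can run the policy separately (Corollary 7).
3. Neither the small-gain condition nor the coupling condition can be dropped. For noise-free plants, the dependence on $\kappa$ is optimal within a factor of four, and exactly optimal at zero leakage (Theorems 8 and 9).

Several ingredients are known. Feeding the true innovations through another model is the idea of [3]. A Gaussian test channel followed by a posterior mean is classical in source coding [9], and its error is tied to information by [10,11]. Reading such a channel at a random signal-to-noise ratio is a device from stochastic localization [12], and bounding its information through an auxiliary variable is close to the resolvability bounds in [13]. The new steps are the comparison of two different closed loops, the removal of hidden disturbances, and the lower bounds.

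## 2 Problem Statement

The provider has a secret $\Theta$ with prior $\mu$ on a standard Borel space. Its state $X_t\in\mathbb R^n$ obeys

$$X_t=f_t(\Theta,X_{t-1},W_{t-1},\xi_t),\qquad t=1,\dots,T,\qquad X_0=0, \tag{1}$$

where the $\xi_t$ are independent standard Gaussian vectors. The map $f_1$ generates the initial state. At time $t$ the provider releases $Y_t\in\mathbb R^n$.

A symbol without a time index denotes the whole sequence. We write $|\cdot|$ for the Euclidean norm of a vector or sequence, $\|A\|=(\mathbb E|A|^2)^{1/2}$, and $\langle A,B\rangle=\mathbb E[A\cdot B]$. Information is in nats, and all maps are measurable.

**Assumption 1 (Causal environment).** The external input is $W_t=g_t(Y_{1:t-1},\eta)$ for $t=0,\dots,T$, where $\eta$ is a random seed.

This includes the Markovian environments of [7]. The adversary knows $\mu$, $f$, $g$, the law of $\eta$, and the policy.

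A *policy* $\pi$ makes $Y_t$ a function of $(\Theta,\xi_{1:t},W_{0:t})$ and a private seed $U$. The variables $\Theta,\xi,\eta,U$ are independent. Access to $\xi_t$ requires no extra sensor: the provider can draw it from its conditional law given $(\Theta,X_{t-1},W_{t-1},X_t)$. Define

$$I(\pi)=I(\Theta;Y,W),\qquad D(\pi)=\|X-Y\|^2 .$$

For a privacy weight $\rho>0$, the data-sharing problem is

$$V=\inf_\pi J(\pi),\qquad J(\pi)=\rho I(\pi)+D(\pi). \tag{2}$$

Up to scaling and an additive constant, this is the Lagrangian problem (3) of [7] with squared-error distortion and without the system cost, which Remark 1 discusses. The infimum is taken separately in each environment, so the benchmark may exploit $g$, the law of $\eta$, and $T$.

We also consider an adversary who sees the disturbances. Its leakage is $I_+(\pi)=I(\Theta;Y,W,\xi)\ge I(\pi)$, and $J_+$ and $V_+$ are defined as in (2). If $f$ does not depend on $\xi$, then $V_+=V$, since a policy can replace $\xi$ by a private copy.

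For fixed $(\xi,\eta)$, let $x^\theta(y)$ be the state sequence obtained when the parameter is $\theta$ and the sequence $y$ is released. A *reference model* is a map $\bar x(y)$ whose $t$-th entry depends on $y$ only through $y_{1:t-1}$. It may depend on $(\xi,\eta)$, but not on $\theta$. The map $y\mapsto v=y-\bar x(y)$ is a causal bijection, so we can define the loop map

$$\mathcal L_\theta(v)=x^\theta(y)-\bar x(y),\qquad\text{which satisfies}\qquad \mathcal L_\theta(v)-v=x^\theta(y)-y. \tag{3}$$

**Assumption 2 (Robust small gain).** There are a reference model and $\kappa\in[0,1)$ such that $\|\mathcal L_\Theta(0)\|<\infty$ and

$$|\mathcal L_\theta(v)-\mathcal L_\theta(v')|\le\kappa|v-v'|\qquad\text{for all }\theta,\xi,\eta,v,v'.$$

Exogenous inputs give $\kappa=0$ with $\bar x=0$. For linear plants $P_\theta$, a linear environment $G$ and a nominal plant $\bar P$, one can take

$$\kappa=\sup_\theta\big\|(P_\theta-\bar P)G(\mathrm{Id}-\bar PG)^{-1}\big\|_{\mathcal H_\infty}.$$

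Assumption 2 is then the usual small-gain test [14] for robust stability over the family $\{P_\theta\}$. This is a natural requirement on a recipient who does not know $\theta$. The provider never needs to know $\bar x$ or $\kappa$.

## 3 Common-Noise Particle Policy

Fix a variance $s>0$. The policy $\pi^s$ maintains a particle $x_t^\theta$ for each $\theta$ and a probability measure $\omega$ on parameters. Initially $x_0^\theta=0$ and $\omega=\mu$. At time $t$, it draws $\tau_t$ uniformly from $(0,1)$ and standard Gaussian vectors $N_t',N_t''$, all independently. It then performs four steps.

1. **Propagate** every particle with the true disturbance: $x_t^\theta=f_t(\theta,x_{t-1}^\theta,W_{t-1},\xi_t)$. In particular, $x_t^\Theta=X_t$.
2. **Reweight.** Form $Z_t'=X_t+\sqrt{s/\tau_t}\,N_t'$. Multiply $\omega(d\theta)$ by $e^{-\tau_t|Z_t'-x_t^\theta|^2/(2s)}$ and normalize.
3. **Release** $Y_t=\int x_t^\theta\,\omega(d\theta)$.
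4. **Reweight again.** Form $Z_t''=X_t+\sqrt{s/(1-\tau_t)}\,N_t''$. Multiply $\omega(d\theta)$ by $e^{-(1-\tau_t)|Z_t''-x_t^\theta|^2/(2s)}$ and normalize.

The policy $\pi^\infty$ omits both reweightings and has zero leakage.

When $\Theta$ takes $K$ values, as in the analysis of [7], the policy is exact with $K$ particles. One time step costs $K$ evaluations of $f_t$ and $O(Kn)$ further operations. For a continuous prior, our results concern the exact integral in Step 3.

Releasing at a random point within the measurement update makes the distortion a bound on the leakage. See Appendix B.1 for the proof.

**Lemma 1 (Distortion Bounds Leakage).** *Under Assumptions 1 and 2,*
$$I(\pi^s)\le I_+(\pi^s)\le \frac{D(\pi^s)}{2s}.$$

It therefore suffices to bound the distortion. The difficulty is that $\pi^s$ and a competing policy drive the environment along different trajectories.

**Theorem 2 (Near-Optimality with Visible or No Disturbances).** *Under Assumptions 1 and 2, every policy $\pi$ satisfies*
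$$D(\pi^s)\le\frac{2sI_+(\pi)+D(\pi)}{1-\kappa}. \tag{4}$$
*Consequently,*
$$J_+(\pi^{\rho/2})\le\frac{2}{1-\kappa}\,V_+ .$$
*Moreover, $D(\pi^\infty)\le D(\pi)/(1-\kappa^2)$ whenever $I_+(\pi)=0$.*

**Proof sketch for Theorem 2.** Run both policies with the same $(\Theta,\xi,\eta)$, and let $b$ be the distance between their releases in the coordinates (3). The error of a posterior mean is orthogonal to everything the filter knows. Its correlation with the competitor's releases is controlled by the competitor's leakage. An approximate Pythagorean identity then has $b^2$ on one side and $\kappa^2b^2$ on the other, and maximizing over $b$ gives (4). Appendices B.2 and B.3 contain the full proof.

## 4 Near-Optimality with Hidden Disturbances

The policy $\pi^s$ makes no attempt to conceal $\xi$, whereas a competitor might use $\xi$ as a mask. Indeed, truthful sharing of a single sample $\Theta+\xi_1$ with Gaussian $\Theta$ has finite $I$ and infinite $I_+$. This section bounds how much masking can improve the optimal cost.

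### 4.1 Extracting a decoy from an arbitrary policy

Let $\mathcal W$ denote the quadratic Wasserstein distance, and let $P_t^\theta(x,w)$ be the law of $f_t(\theta,x,w,\xi_t)$.

**Assumption 3 (Plant regularity).** There are constants $\ell,\sigma\ge0$ and $\Gamma,\chi\ge1$ such that the following hold.

(i) *Lipschitz dynamics.* Each $f_t$ is $\ell$-Lipschitz in $x$ and $\sigma$-Lipschitz in $\xi$.

(ii) *Incremental stability.* For all $(\theta,w,\xi)$, the solution $x$ of (1) and any sequence $y$ with $y_0=0$ satisfy
$$|x-y|^2\le\Gamma^2\sum_t|y_t-f_t(\theta,y_{t-1},w_{t-1},\xi_t)|^2 .$$

(iii) *Coupling.* For all $t,\theta,\theta',x,w$,
$$\|f_t(\theta,x,w,\xi_t)-f_t(\theta',x,w,\xi_t)\|\le\chi\,\mathcal W\big(P_t^\theta(x,w),P_t^{\theta'}(x,w)\big).$$

If $\ell<1$, then (ii) holds with $\Gamma=1/(1-\ell)$. Condition (iii) holds in three common cases.

- For additive noise, $f=m(\theta,x,w)+h(x,w,\xi)$, one has $\chi=1$ because translations are optimal couplings.
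- If each coordinate $f_j$ depends on the noise only through its $j$-th coordinate, and is nondecreasing in it, then $\chi=1$ because monotone couplings are optimal. Every scalar kernel has such a representation.
- For $f=m(\theta,x,w)+\Sigma(\theta,w)^{1/2}\xi$, one has $\chi\le\sqrt2$. Here the covariance part of $\mathcal W$ is $\min_O\|\Sigma^{1/2}-O\Sigma'^{1/2}\|_F$ over orthogonal $O$. The claim follows from the inequality $\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\|A-B\|_F$ of [15].

The next lemma shows that the releases of any good policy are close to the trajectory of a decoy model driven by the *true* disturbance. See Appendix C.1 for the proof.

**Lemma 3 (Posterior Decoy).** *Let Assumptions 1 and 3 hold, with $\eta$ fixed. Let $\pi$ have releases $Y^*$ and finite cost. Draw $\Theta'$ from the posterior of $\Theta$ given $Y^*$, using fresh randomness. Then $I(\Theta';\Theta,\xi)\le I(\pi)$ and*
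$$\|Y^*-x^{\Theta'}(Y^*)\|\le\chi\Gamma\Big(\tfrac52(1+\ell)\sqrt{D(\pi)}+6\sigma\sqrt{I(\pi)}\Big).$$

### 4.2 The constant-factor guarantee

For a policy $\pi$ of finite cost, put
$$\Lambda(\pi)=\frac{6\chi\Gamma}{1-\kappa}\Big((1+\ell)\sqrt{D(\pi)}+2\sigma\sqrt{I(\pi)}\Big).$$

**Theorem 4 (Near-Optimality with Hidden Disturbances).** *Under Assumptions 1–3, every policy $\pi$ of finite cost satisfies*
$$\sqrt{D(\pi^s)}\le\sqrt{\frac{2sI(\pi)}{1-\kappa^2}}+\Lambda(\pi). \tag{5}$$
*Consequently, $V\le V_+\le J_+(\pi^{\rho/2})\le CV$, and in particular $J(\pi^{\rho/2})\le CV$, where*
$$C=\frac{2\chi^2\Gamma^2}{(1-\kappa)^2}\left[36(1+\ell)^2+\Big(1+\frac{12\sigma}{\sqrt\rho}\Big)^2\right].$$

The proof is in Appendix C.2. The numerical constants are not optimized. The guarantee has no additive term, and one policy satisfies it for all horizons and environments that meet the assumptions.

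In the constrained problem, the large constants can be moved entirely into the distortion.

**Corollary 5 (Nearly Matching Leakage).** *Let Assumptions 1–3 hold. If $I(\pi),D(\pi)\in(0,\infty)$ and $\alpha>0$, then there is an $s$ with*
$$I(\pi^s)\le\frac{(1+\alpha)^2}{1-\kappa^2}\,I(\pi),\qquad D(\pi^s)\le\Big(1+\frac1\alpha\Big)^2\Lambda(\pi)^2 .$$

To see this, choose $s$ so that the first term on the right of (5) equals $\Lambda(\pi)/\alpha$, and apply Lemma 1.

The factor $C$ is bounded uniformly over $\rho\ge\sigma^2$. For isotropic additive Gaussian noise, the remaining range needs no privacy mechanism at all. See Appendix C.3 for the proof.

**Proposition 6 (Small Privacy Weights).** *Let Assumptions 1–3 hold with $f_t=m_t(\theta,x,w)+\sigma\xi_t$ and $\rho\le\sigma^2$. Then truthful sharing has cost at most*
$$\frac{182\,\Gamma^2(1+\ell)^4}{(1-\kappa)^2}\,V .$$

### 4.3 Several providers

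Multi-stakeholder sharing is listed as future work in [7]. Suppose that the providers have independent secrets and disturbances, and interact only through the environment:
$$X_t^i=f_t^i(\Theta^i,X_{t-1}^i,W_{t-1},\xi_t^i).$$

**Corollary 7 (Decentralized Implementation).** *Suppose that the stacked system satisfies Assumptions 1 and 2 and that each provider satisfies Assumption 3. Let each provider run its own copy of $\pi^{\rho/2}$, with only the $\tau_t$ shared. Then the total cost is at most $C$ times that of the best centralized policy. Here $C$ uses the stacked system's $\kappa$ and the largest of the providers' constants $\ell,\sigma,\Gamma,\chi$.*

Indeed, the prior and both likelihood factors are products over providers, so the separate filters implement $\pi^{\rho/2}$ for the stacked system. Assumption 3 passes to that system with the largest constants, since squared norms add and $\mathcal W^2$ is additive over product measures. Theorem 4 then applies. The number of particles is $\sum_iK_i$ rather than $\prod_iK_i$.

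**Remark 1 (System cost).** Let $R(\pi)$ be the expected system cost in excess of truthful sharing. If $0\le R(\pi)\le\beta D(\pi)$ for all policies, the factor guarantees extend to the objective $\rho I+D+R$ after multiplication by $1+\beta$. An example is the squared deviation from the truthful trajectory, when the gain from release errors to states is at most $\sqrt\beta$. Costs that reward the provider for manipulating the environment are not covered. Neither are separate distortion constraints at each time.

## 5 Limits of Environment-Independent Policies

In the following results, the policy may be designed with full knowledge of the plant, prior, weight and horizon. Only the environment is chosen afterward.

### 5.1 Loop gain

**Theorem 8 (Price of an Unknown Loop).** *Let $\kappa\in[0,1)$ and $0<c<1/(1-\kappa^2)$. There are a noise-free plant with a binary secret, a horizon and a weight $\rho$ with the following property. For every policy $\pi$, some environment satisfying Assumptions 1 and 2 with gain $\kappa$ admits a policy $\pi^*$ with*
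$$I(\pi^*)=0\qquad\text{and}\qquad J(\pi)>c\,D(\pi^*).$$

See Appendix D.1 for the proof. Over noise-free plants, the best guaranteed factor therefore lies between $1/(1-\kappa^2)$ and $2/(1-\kappa)$. When zero leakage is required, it is exactly $1/(1-\kappa^2)$ and is attained by $\pi^\infty$. No finite factor holds uniformly up to $\kappa=1$.

### 5.2 Coupling condition

One might suspect that Assumption 3(iii) only reflects the use of common noise in $\pi^s$. In fact, no policy has a uniform guarantee without it, even when there is no feedback and no memory.

**Theorem 9 (No Constant Factor for General Kernels).** *For every $c>0$ there are a three-dimensional plant with a finite parameter set, a horizon, a weight $\rho$ and a finite family of deterministic input sequences such that:*

*(a) Assumptions 1, 2 and 3(i)–(ii) hold with $\kappa=\ell=0$, $\Gamma=1$ and $\sigma^2\le\rho$;*

*(b) every policy has $J(\pi)>cV$ for at least one of these input sequences.*

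The construction resembles lower bounds for online set cover [16]. At any time, many small disclosures would keep the distortion low, but the environment keeps invalidating almost all of them. A provider who knows the input sequence pays for only one. The proof is in Appendix D.2.

## 6 Conclusion

For squared-error distortion and robustly small-gain loops, a filter with common-noise particles solves the parameter-privacy problem within a constant factor, without planning or an environment model. With hidden disturbances, the guarantee needs Assumption 3 and is uniform for $\rho\ge\sigma^2$. The lower bounds show that the loop gain and the geometry of the transition kernels are real obstacles. Open questions include the exact factor at positive leakage, other distortion measures, and whether the dependence on $\Gamma$ is necessary.

## Appendix A. Reduction to a Deterministic Environment

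Initially, $(\Theta,\xi,U)$ and $\eta$ are independent. Each new entry of the transcript $(Y,W)$ is a function of the earlier entries and of just one of these two blocks. By induction, the blocks are conditionally independent given the transcript. Hence
$$I(\pi)=I(\Theta;Y\mid\eta),\qquad I_+(\pi)=I(\Theta;Y\mid\xi,\eta).$$

Thus $I$, $I_+$ and $D$ are averages over $\eta$ of their values in deterministic environments. Linear inequalities among these quantities survive averaging, and (5) survives by Minkowski's inequality. We therefore fix $\eta$ in Appendices B and C.

## Appendix B. Proofs in Section 3

### B.1 Proof for Lemma 1

Put $Z_t=(\tau_t,Z_t',Z_t'')$ and
$$\mathcal H_t=\sigma(\xi,Z_{1:t-1}),\qquad \mathcal H_t^+=\mathcal H_t\vee\sigma(\tau_t,Z_t').$$
By induction, $Y_{1:t-1}$ and all particles $x_t^\theta$ are $\mathcal H_t$-measurable. Since $\Theta$ is independent of $\xi$, Bayes' rule shows that the measure in Step 3 is the law of $\Theta$ given $\mathcal H_t^+$. Therefore $Y_t=\mathbb E[X_t\mid\mathcal H_t^+]$.

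To check integrability, let $v=Y-\bar x(Y)$ and $u=X-\bar x(Y)=\mathcal L_\Theta(v)$. Strict causality and Assumption 2 give $|u_t|\le|\mathcal L_\Theta(0)|+|v_{1:t-1}|$, while $v_t=\mathbb E[u_t\mid\mathcal H_t^+]$. By induction, $u$ and $v$ are square integrable, so $D(\pi^s)<\infty$. Conditional means of $X_t$ are well defined because $X_t-u_t$ is $\mathcal H_t$-measurable.

Let $S$ be any random variable such that $(\Theta,\xi,S)$ is independent of $(\tau,N',N'')$, and put $\hat X_t=\mathbb E[X_t\mid\mathcal H_t^+,S]$. We claim that
$$\|X-\hat X\|^2=2s\,I(\Theta;Z\mid\xi,S). \tag{6}$$

The I-MMSE identity [11] states that, for a square-integrable vector $A$ and an independent standard Gaussian vector $N$,
$$2s\,I(A;A+\sqrt sN)=\int_0^1\big\|A-\mathbb E[A\mid A+\sqrt{s/\tau}\,N]\big\|^2d\tau .$$
Condition on $(\mathcal H_t,S)$. Then $X_t$ is a function of $\Theta$, and $Z_t$ depends on $\Theta$ only through $X_t$. The statistic $\tau_tZ_t'+(1-\tau_t)Z_t''$ is sufficient and has the form $X_t+\sqrt sN$. Since $\tau_t$ is uniform,
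$$2s\,I(\Theta;Z_t\mid\mathcal H_t,S)=\|X_t-\hat X_t\|^2 .$$
Summing over $t$ proves (6).

For constant $S$, identity (6) reads $D(\pi^s)=2sI(\Theta;Z\mid\xi)$. The pair $(Y,W)$ is a function of $(Z,\xi)$, so data processing completes the proof. ∎

### B.2 A comparison lemma

Run $\pi^s$ and a policy $\pi$ on the same $(\Theta,\xi)$ with independent private seeds. Let $Y^*$ be the releases of $\pi$, and put
$$v^*=Y^*-\bar x(Y^*),\qquad \epsilon=\sqrt{D(\pi)}=\|\mathcal L_\Theta(v^*)-v^*\|.$$
If $\epsilon<\infty$, then $v^*$ is square integrable, because $(1-\kappa)|v^*|\le|v^*-\mathcal L_\Theta(v^*)|+|\mathcal L_\Theta(0)|$.

**Lemma 10 (Comparison of Closed Loops).** *Let Assumptions 1 and 2 hold, let $\epsilon<\infty$, and let $S$ be as in (6). Let $\hat v$ be a function of $(S,\xi)$ with $\delta=\|v^*-\hat v\|<\infty$. Then, for some $a\ge0$ with $a^2\le2sI(\Theta;S\mid\xi)$,*
$$\sqrt{D(\pi^s)}\le2\delta+\sqrt{\frac{a^2+2\kappa a\epsilon+\epsilon^2}{1-\kappa^2}} . \tag{7}$$
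*For $\pi^\infty$, inequality (7) holds with $a=0$ if $I(\Theta;S\mid\xi)=0$.*

*Proof.* Write $D=D(\pi^s)$ and $a=\|\hat X-Y\|$. Orthogonality gives $D=a^2+\|X-\hat X\|^2$. The variables $S$ and $Z$ are independent given $(\Theta,\xi)$. Applying (6) with and without $S$,
$$a^2=2s\big[I(\Theta;Z\mid\xi)-I(\Theta;Z\mid\xi,S)\big]=2sI(S;Z\mid\xi)\le2sI(\Theta;S\mid\xi).$$
For $\pi^\infty$, take $\mathcal H_t^+=\sigma(\xi)$. If $I(\Theta;S\mid\xi)=0$, then $\hat X=Y$ and $a=0$.

Let $b=\|v-v^*\|$. Assumption 2 gives $\|u-v^*\|\le\kappa b+\epsilon$. Since $u-v=X-Y$,
$$D+b^2+2\langle X-Y,v-v^*\rangle\le(\kappa b+\epsilon)^2. \tag{8}$$
The vector $v_t-\hat v_t$ is measurable with respect to $(\mathcal H_t^+,S)$, so it is orthogonal to $X_t-\hat X_t$. Therefore
$$\langle X-Y,v-v^*\rangle=\langle\hat X-Y,v-v^*\rangle+\langle X-\hat X,\hat v-v^*\rangle\ge-ab-\delta\sqrt D .$$
Substituting into (8) and maximizing over $b$,
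$$D-2\delta\sqrt D\le\epsilon^2+2(a+\kappa\epsilon)b-(1-\kappa^2)b^2\le\epsilon^2+\frac{(a+\kappa\epsilon)^2}{1-\kappa^2}=:Q.$$
The number $Q$ equals the fraction in (7), and $\sqrt D\le\delta+\sqrt{\delta^2+Q}\le2\delta+\sqrt Q$. ∎

### B.3 Proof for Theorem 2

We may assume that $I_+(\pi)$ and $D(\pi)$ are finite. Apply Lemma 10 with $S=Y^*$ and $\hat v=v^*$. Then $\delta=0$ and $a^2\le2sI_+(\pi)$. Since
$$a^2+2\kappa a\epsilon+\epsilon^2\le(1+\kappa)(a^2+\epsilon^2),$$
inequality (4) follows. For $s=\rho/2$, Lemma 1 gives $J_+(\pi^s)\le2D(\pi^s)\le2J_+(\pi)/(1-\kappa)$. The last assertion is (7) with $a=\delta=0$. ∎

## Appendix C. Proofs in Section 4

Throughout this appendix, $(X^*,Y^*,W^*)$ is the run of $\pi$, with $Y_0^*=0$, $I^*=I(\pi)$ and $D^*=D(\pi)$. We use Talagrand's inequality [17]: for the standard Gaussian law $\gamma$ in any dimension and any law $\nu$,
$$\mathcal W(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\,\|\,\gamma). \tag{9}$$

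### C.1 Proof for Lemma 3

Let $(\Theta',\xi')$ be a conditionally independent copy of $(\Theta,\xi)$ given $Y^*$. Then
$$I(\Theta';\Theta,\xi,Y^*)=I(\Theta';Y^*)=I^*, \tag{10}$$
which proves the first assertion.

*Step 1: the decoy reveals little about the disturbances.* Define
$$\mathcal F_{t-1}=\sigma(\Theta,\xi_{1:t-1},Y^*_{1:t-1}),\qquad \mathcal G_t=\sigma(\Theta,\Theta',Y^*_{1:t-1}).$$
Let $\nu_t$ be the law of $\xi_t$ given $\mathcal G_t$, and put $\iota_t=\mathbb E\,\mathrm{KL}(\nu_t\,\|\,\gamma)$. By causality, $\xi_t$ is independent of $\mathcal F_{t-1}$. Hence
$$\iota_t\le I(\xi_t;\Theta',\mathcal F_{t-1})=I(\xi_t;\Theta'\mid\mathcal F_{t-1})\le I(\xi_t,Y_t^*;\Theta'\mid\mathcal F_{t-1}).$$
The chain rule and (10) give $\sum_t\iota_t\le I^*$. By (9),
$$\sigma\|\mathcal W(\nu_t,\gamma)\|\le h_t:=\sigma\sqrt{2\iota_t}.$$
Exchanging primed and unprimed variables preserves both the joint law and $\mathcal G_t$. The same bound therefore holds for the law of $\xi_t'$ given $\mathcal G_t$.

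*Step 2: the two transition laws are close.* Put
$$\phi_t(\theta,z)=f_t(\theta,Y^*_{t-1},W^*_{t-1},z),\qquad P_t^\theta=P_t^\theta(Y^*_{t-1},W^*_{t-1}).$$
Both are determined by $Y^*_{1:t-1}$. Assumption 3(i) gives
$$\|\phi_t(\Theta,\xi_t)-Y_t^*\|\le e_t:=\|X_t^*-Y_t^*\|+\ell\|X_{t-1}^*-Y_{t-1}^*\| .$$
Given $Y^*$, the vectors $\phi_t(\Theta,\xi_t)$ and $\phi_t(\Theta',\xi_t')$ are independent and identically distributed. Their mean-square distance is twice the expected conditional variance, so it is at most $2e_t^2$.

Given $\mathcal G_t$, the laws of these two vectors are close to $P_t^\Theta$ and $P_t^{\Theta'}$, respectively. By Step 1, each of the two Wasserstein errors has $L^2$ norm at most $h_t$. The triangle inequality yields
$$\big\|\mathcal W(P_t^\Theta,P_t^{\Theta'})\big\|\le\sqrt2\,e_t+2h_t. \tag{11}$$
So far, only part (i) of Assumption 3 has been used.

*Step 3: the decoy follows the releases.* The function $z\mapsto|\phi_t(\Theta,z)-\phi_t(\Theta',z)|$ is $\mathcal G_t$-measurable and $2\sigma$-Lipschitz. By Assumption 3(iii), its $L^2(\gamma)$ norm is at most $\chi\mathcal W(P_t^\Theta,P_t^{\Theta'})$. Its $L^2(\nu_t)$ norm is larger by at most $2\sigma\mathcal W(\nu_t,\gamma)$. Therefore
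$$\|Y_t^*-\phi_t(\Theta',\xi_t)\|\le e_t+\chi(\sqrt2e_t+2h_t)+2h_t\le\chi\big((1+\sqrt2)e_t+4h_t\big).$$
Now $\sum_te_t^2\le(1+\ell)^2D^*$ and $\sum_th_t^2\le2\sigma^2I^*$. Assumption 3(ii) completes the proof, since $1+\sqrt2\le\frac52$ and $4\sqrt2\le6$. ∎

### C.2 Proof for Theorem 4

Apply Lemma 10 with $S=\Theta'$, and let $\hat v$ be the fixed point of the contraction $\mathcal L_{\Theta'}$. This is a function of $(\Theta',\xi)$. Lemma 3 gives $I(\Theta;S\mid\xi)\le I^*$. By (3),
$$(1-\kappa)\delta\le\|v^*-\mathcal L_{\Theta'}(v^*)\|=\|Y^*-x^{\Theta'}(Y^*)\|.$$
Using $a^2+2\kappa a\epsilon+\epsilon^2\le(a+\epsilon)^2$ and Lemma 3,
$$\sqrt{D(\pi^s)}\le\frac{\sqrt{2sI^*}+\sqrt{D^*}}{\sqrt{1-\kappa^2}}+\frac{\chi\Gamma}{1-\kappa}\Big(5(1+\ell)\sqrt{D^*}+12\sigma\sqrt{I^*}\Big).$$
This implies (5), because $\sqrt{1-\kappa^2}\ge1-\kappa$ and $\chi\Gamma(1+\ell)\ge1$.

For $s=\rho/2$, inequality (5) gives
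$$\sqrt{D(\pi^s)}\le\frac{\chi\Gamma}{1-\kappa}\left[\Big(1+\frac{12\sigma}{\sqrt\rho}\Big)\sqrt{\rho I^*}+6(1+\ell)\sqrt{D^*}\right].$$
Lemma 1 and the Cauchy–Schwarz inequality yield $J_+(\pi^s)\le2D(\pi^s)\le CJ(\pi)$. Take the infimum over $\pi$. ∎

### C.3 Proof for Proposition 6

The noise is additive, so we take $\chi=1$. Let $X$ be the truthful trajectory generated by the same $(\Theta,\xi)$ as the run of $\pi$, and let $\Theta'$ be as in Lemma 3. Put
$$r_t=m_t(\Theta,X_{t-1},W_{t-1})-m_t(\Theta',X_{t-1},W_{t-1}).$$
Subtracting the recursions for $X$ and $x^{\Theta'}(X)$ gives $\|r\|\le(1+\ell)\|X-x^{\Theta'}(X)\|$.

The sequence $X-\bar x(X)$ is the fixed point of $\mathcal L_\Theta$, so its $L^2$ distance from $v^*$ is at most $\sqrt{D^*}/(1-\kappa)$. The map $v\mapsto v-\mathcal L_{\Theta'}(v)$ is $2$-Lipschitz. By (3) and Lemma 3,
$$\|X-x^{\Theta'}(X)\|\le\|Y^*-x^{\Theta'}(Y^*)\|+\frac{2\sqrt{D^*}}{1-\kappa}\le\Lambda(\pi).$$

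Let $Q_\theta$ be the law of the truthful trajectory under parameter $\theta$. Given $\Theta$, the sequences $X$ and $\xi$ determine each other. Hence
$$\begin{aligned}
I(\Theta;X)&\le I(\Theta;\Theta')+\mathbb E\,\mathrm{KL}\big(P_{X\mid\Theta,\Theta'}\,\|\,Q_{\Theta'}\big)\\
&=I(\Theta';\Theta,\xi)+\mathbb E\log\frac{dQ_\Theta}{dQ_{\Theta'}}(X)\\
&\le I^*+\frac{\langle\xi,r\rangle}{\sigma}+\frac{\|r\|^2}{2\sigma^2}.
\end{aligned}$$
The vector $r_t$ is a function of $(\Theta,\Theta',\xi_{1:t-1})$. By (9), the chain rule and (10),
$$\sum_t\big\|\mathbb E[\xi_t\mid\Theta,\Theta',\xi_{1:t-1}]\big\|^2\le2I^*.$$
Thus $\langle\xi,r\rangle\le\sqrt{2I^*}\,\|r\|$, and
$$I(\Theta;X)\le2I^*+\frac{(1+\ell)^2\Lambda(\pi)^2}{\sigma^2}.$$
For $\rho\le\sigma^2$, the Cauchy–Schwarz inequality gives
$$\frac{\rho\Lambda(\pi)^2}{\sigma^2}\le\frac{36\Gamma^2\big((1+\ell)^2+4\big)}{(1-\kappa)^2}J(\pi)\le\frac{180\,\Gamma^2(1+\ell)^2}{(1-\kappa)^2}J(\pi).$$
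Truthful sharing has cost $\rho I(\Theta;X)$, so the claim follows. ∎

## Appendix D. Proofs in Section 5

### D.1 Proof for Theorem 8

Let $\Theta$ be uniform on $\{-1,1\}$, let $W_t\in\mathbb R^d$, and set
$$X_t=\Big(\kappa^2W_{t-1},\ \Theta\big(1-\kappa\sqrt{1-\kappa^2}\,|W_{t-1}|\big)\Big)\in\mathbb R^d\times\mathbb R .$$
This map is $\kappa$-Lipschitz in $W_{t-1}$, because $\kappa^4+\kappa^2(1-\kappa^2)=\kappa^2$. Write $\tilde Y_t$ for the first $d$ coordinates of $Y_t$.

The *null environment* has $W\equiv0$. For $\varepsilon>0$ and a sequence $(a_t)$ of standard basis vectors, the corresponding *lock environment* has
$$W_0=W_1=0,\qquad W_{t+1}=(\tilde Y_t\cdot a_t-\varepsilon)_+\,a_{t+2}.$$
All these environments satisfy Assumption 2 with $\bar x=0$ and gain $\kappa$.

In a lock environment, let $\pi^*$ release $((b+\varepsilon)a_t,0)$, where $b=\kappa/\sqrt{1-\kappa^2}$. This policy has zero leakage. For $t\ge3$ we have $W_{t-1}=ba_t$, and the squared error is
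$$\big((1-\kappa^2)b+\varepsilon\big)^2+(1-\kappa^2)^2,$$
which tends to $1-\kappa^2$ as $\varepsilon\to0$. The first two squared errors equal $(b+\varepsilon)^2+1$. We can therefore choose $\varepsilon$ small and $T$ large, independently of $d$, so that $cD(\pi^*)<(1-\varepsilon)T$. Take $\rho=2T$ and $d\ge cT/\varepsilon^3$.

Now fix $\pi$. In the null environment, releasing zero has no leakage and distortion $T$. If $J(\pi)>cT$ there, we are done. Otherwise, the releases $Y^0$ of $\pi$ in that environment satisfy $\|\tilde Y^0\|^2\le cT$.

Draw the $a_t$ independently and uniformly. With the same secret and seeds, the lock run agrees with the null run unless $\tilde Y_t^0\cdot a_t>\varepsilon$ for some $t$. By Markov's inequality, this has probability at most $cT/(d\varepsilon^2)\le\varepsilon$. Hence there is a fixed lock environment in which the event $E=\{W\equiv0\}$ has probability at least $1-\varepsilon$.

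In that environment, let $m=\mathbb E[\Theta\mid Y,W]$. Pinsker's inequality gives $\mathbb Em^2\le2I(\pi)$. The event $E$ is determined by $W$, and on $E$ the last coordinate of every state equals $\Theta$. Therefore
$$D(\pi)\ge T\,\mathbb E[\mathbf 1_E(1-m^2)]\ge T\big(1-\varepsilon-2I(\pi)\big).$$
It follows that $J(\pi)\ge(1-\varepsilon)T>cD(\pi^*)$. ∎

### D.2 Proof for Theorem 9

We use Theorem 1 of [18]: for every finite metric space $(\mathcal S,d)$ and every $\varepsilon>0$, the space $(\mathcal S,\sqrt d)$ embeds into the quadratic Wasserstein space over $\mathbb R^3$ with bi-Lipschitz distortion at most $1+\varepsilon$.

*Step 1: a family of metrics.* Fix an integer $k>24c+2$, and put $L=k^k$ and $M=64L$. Take a complete $M$-ary tree of depth $L+1$ with leaf set $\mathcal M$. Let $\mathcal M_w$ be the set of leaves below a node $w$. Put $\Omega=\{1,\dots,k\}^{\mathcal M}$, and for $B\subset\mathcal M$ define
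$$A(B)=\{z\in\Omega: z_i=1\text{ for all }i\in B\}.$$
This set has density $k^{-|B|}$ in $\Omega$.

The secret $\Theta=(\Theta_z)_{z\in\Omega}$ has independent coordinates, each uniform on $q$ symbols. Its entropy is $H_0=|\Omega|\log q$. Put $c_0=M(|\mathcal M|+1)\log2$, and choose $q$ so that $(L+1)c_0\le H_0/8$. Set $\rho=kL/H_0$.

For a node $w$ of depth at most $L$, let $d_w(\theta,\theta')$ be the least size of a set $B\subset\mathcal M_w$ such that $\theta$ and $\theta'$ agree on $A(B)$. Truncate this value at $k$, and use $k$ if there is no such set. Since $A(\emptyset)=\Omega$ and $A(B\cup B')=A(B)\cap A(B')$, the function $d_w$ is a metric.

*Step 2: the plant.* Lipschitz images of the standard Gaussian law are dense in the Wasserstein space. Indeed, every law with a finite second moment is the image of the Gaussian law under an $L^2$ map, and Lipschitz maps are dense in $L^2$. By [18], rescaling and approximation, there are Lipschitz maps $F(\theta,w,\cdot)$ whose Gaussian images $P_{\theta,w}$ on $\mathbb R^3$ satisfy
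$$d_w(\theta,\theta')\le\mathcal W(P_{\theta,w},P_{\theta',w})^2\le2d_w(\theta,\theta').$$

An environment is a downward path $w_1,\dots,w_L$ from the root $w_0$. Time is divided into $L$ phases of $R+1$ steps. We set $W_0=w_0$ and $W_t=w_j$ throughout phase $j$. The state is zero at the first step of each phase, and at the other $R$ steps it is
$$X_t=R^{-1/2}F(\Theta,W_{t-1},\xi_t).$$
Thus $\kappa=\ell=0$, $\Gamma=1$ and $\sigma^2=O(1/R)$. Choose $R$ so that $\sigma^2\le\rho$ and $16\sigma^2H_0\le1$.

*Step 3: a provider who knows the path.* Choose a leaf $i$ below $w_L$. Let $\Theta^\circ$ agree with $\Theta$ on $A(\{i\})$ and take a fixed value elsewhere. Then $\Theta^\circ$ has entropy $H_0/k$, and $d_{w_j}(\Theta,\Theta^\circ)\le1$ for all $j$.

At each step, transport the state optimally to its law under $\Theta^\circ$, using fresh randomness. The law of the releases depends on $\Theta$ only through $\Theta^\circ$. The leakage is at most $H_0/k$ and the distortion is at most $2L$. Hence $V\le3L$ for every path.

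*Step 4: distortion of a fixed policy.* Fix $\pi$ and choose the path uniformly at random. We may assume that $\pi$ has finite cost on every path. Let $I_j$ be the information about $\Theta$ in the releases through phase $j$, and let $D_j$ be the distortion in phase $j$, both averaged over paths. Put $I_0=0$.

Let $\Theta^{(j)}$ be a posterior sample given the path and the releases through phase $j$. Apply (11) with the horizon ending at that phase, square it, and sum over the phase's $R$ active steps. This gives
$$\mathbb E\,d_{w_j}(\Theta,\Theta^{(j)})\le4D_j+16\sigma^2H_0\le4D_j+1 .$$
With $p_j=\mathbb P\big(d_{w_j}(\Theta,\Theta^{(j)})<k\big)$, it follows that
$$k(1-p_j)\le4D_j+1. \tag{12}$$

*Step 5: leakage of the fixed policy.* We show that
$$\frac{H_0}{L}\,p_j\le\frac{I_{j-1}+c_0}{L}+\frac{H_0}{8L}+I_j-I_{j-1}+c_0. \tag{13}$$

Fix $w_{j-1}$, and let $\mathsf Y$ denote the releases before phase $j$. On one probability space, continue the run through phase $j$ for each of the $M$ children of $w_{j-1}$. For child $i$, let $\mathsf Y_i$ be the new releases, and let $\Theta^i$ be a posterior sample given $(\mathsf Y,\mathsf Y_i)$. Let $E_i$ be the event that $\Theta$ and $\Theta^i$ are at distance less than $k$ in that child's metric.

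On $E_i$, choose a set $B_i$ of exactly $k$ leaves below child $i$ such that $\Theta$ and $\Theta^i$ agree on $A_i=A(B_i)$. This is possible by enlarging a witnessing set. Off $E_i$, let $B_i$ be a fixed set of $k$ leaves below child $i$. The variable $O=(\mathbf 1_{E_i},B_i)_{i\le M}$ has entropy at most $c_0$, and $|A_i|\log q=H_0/L$.

On $E_i$, the pair $(O,\Theta^i)$ determines $\Theta_{A_i}$. Hence
$$H(\Theta_{A_i}\mid\mathsf Y,O,\Theta^i)\le\big(1-\mathbb P(E_i)\big)H_0/L .$$
Also,
$$I(\Theta_{A_i};\Theta^i\mid\mathsf Y,O)\le I(\Theta;\Theta^i\mid\mathsf Y)+c_0\le I(\Theta;\mathsf Y_i\mid\mathsf Y)+c_0 .$$
Adding these bounds and rearranging,
$$\frac{H_0}{L}\mathbb P(E_i)\le\Big[\frac{H_0}{L}-H(\Theta_{A_i}\mid\mathsf Y,O)\Big]+I(\Theta;\mathsf Y_i\mid\mathsf Y)+c_0. \tag{14}$$

We bound the average of the brackets by the chain-rule argument behind Shearer's inequality. Condition on a value of $(\mathsf Y,O)$, order $\Omega$, and define under the conditional law
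$$\Delta_z=\log q-H(\Theta_z\mid\Theta_{<z})\in[0,\log q].$$
Since conditioning reduces entropy, $|A|\log q-H(\Theta_A)\le\sum_{z\in A}\Delta_z$ for every $A$, with equality for $A=\Omega$.

Let $N(z)$ count the sets $A_i$ that contain $z$. The $B_i$ are disjoint, so for uniform $z$ the count $N(z)$ is binomial with parameters $M$ and $1/L$. Its mean is $64$ and its standard deviation is at most $8$. Therefore
$$\frac1M\sum_i\sum_{z\in A_i}\Delta_z\le\frac1L\sum_z\Delta_z+\frac{\log q}{M}\sum_z\big(N(z)-64\big)_+\le\frac1L\sum_z\Delta_z+\frac{H_0}{8L}.$$
The expectation of $\sum_z\Delta_z$ is $I(\Theta;\mathsf Y,O)\le I(\Theta;\mathsf Y)+c_0$. Averaging (14) over the children and then over $w_{j-1}$ proves (13).

*Step 6: conclusion.* Sum (13) over $j$, and use $I_{j-1}\le I_L$ and $(L+1)c_0\le H_0/8$. This gives
$$\frac1L\sum_jp_j\le\frac{2I_L}{H_0}+\frac14 .$$
If $I_L\ge H_0/8$, then $\rho I_L\ge kL/8$. Otherwise, the left side is at most $1/2$, and (12) gives $\sum_jD_j\ge(k-2)L/8$.

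In both cases, the average of $J(\pi)$ over paths is at least $(k-2)L/8>3cL$. Since $V\le3L$ for every path, some path has $J(\pi)>cV$. ∎
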